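# A SHARP CONSISTENCY THRESHOLD FOR $L_\infty$-REGULARIZED LEAST SQUARES WITH GENERAL DESIGNS AND RANDOM COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares with an $L_\infty$ penalty is studied for non-stochastic designs of arbitrary dimension and rank. The coefficients are independent, and each is close to either end of their common range $[-m,m]$ with probability at least $q/2$. Under a spectral assumption that every sequence of designs satisfies along a subsequence, a number $\theta^*$ is associated with the design. If $1-q/2<\theta^*$, a suitable deterministic tuning makes the average squared error vanish in all such models with errors of finite variance. If $1-q/2>\theta^*$ and the dimension grows, no deterministic tuning does so. Under stronger conditions, the average absolute error has the rate $n^{-1/2}$. The threshold is computed for several classes of designs.

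*Mathematics Subject Classification.* 62J05, 62J07, 62F12.

*Key words and phrases.* linear regression, maximum norm, regularization, consistency, phase transition.

## 1. Introduction

In some regression models many predictors have an influence of nearly the same size, so that sparsity is not a suitable assumption. For such models, Dimovski and Stojkovska [2] penalize least squares by the $L_\infty$-norm and call the result the Maximum Absolute Shrinkage Operator (MASO). Following Knight and Fu [7], they prove consistency when the number $p$ of predictors is fixed, $X^TX/n$ has a nonsingular limit and $\lambda_n=o(n)$. Ordinary least squares is also consistent under these conditions. The penalty matters most when $p$ is large and $X^TX$ is singular or nearly so.

Several later or related results apply to this estimator. For fixed $p$, limit distributions for convex penalties are given in [6]. Uniqueness and pattern recovery for a given design are treated in [5], [16], [19]. In high dimension, precise errors are known for Gaussian designs, [18]. Universality is known for designs with independent entries under moment conditions, [13], and for designs with generic singular vectors when the penalty is separable and the objective is strongly convex, [4].

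The work closest to ours is that of Donoho and Tanner [3] and Mangasarian and Recht [11], which rests on the counting theorem of Wendel [20] and Cover [1]. Suppose that there is no noise, the design is in general position, and a proportion $q$ of the coefficients have maximal size and random signs. Then recovery by linear programming has the threshold $n/p=1-q/2$. This does not decide consistency under noise, as Example 3 below shows.

We find the consistency threshold for general designs, when the coefficients are independent and a proportion $q$ of them are nearly maximal, with random signs. The ratio $n/p$ has to be replaced by a spectral quantity $\theta^*$. Our only assumption on the design is that one limit exists. No bound on its norm, rank, coherence or condition number is needed. The negative part assumes $p\to\infty$ and excludes every deterministic tuning that is required to work throughout the class of models. The boundary case $1-q/2=\theta^*$ is not decided.

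Section 2 describes the model. Section 3 defines the threshold and proves the results on consistency and on the rate. Section 4 computes the threshold in examples, and Section 5 concludes.

## 2. Preliminaries

Let

$$y=X\beta+\epsilon, \tag{1}$$

where:

- $X$ is a non-stochastic $n\times p$ matrix of any rank, $p=p_n$, and $G=X^TX$;
- $\epsilon_1,\dots,\epsilon_n$ are i.i.d., with a fixed law of mean $0$ and variance $\sigma^2<\infty$.

We write $\|\cdot\|$ for the Euclidean norm, $X^+$ for the Moore–Penrose inverse, $P_X=XX^+$ and $[p]=\{1,\dots,p\}$. Subscripts by sets denote subvectors and submatrices. For $\lambda>0$, the MASO estimates form the nonempty compact convex set

$$\mathcal M_\lambda=\underset{b\in\mathbb R^p}{\arg\min}\ \big\{\|y-Xb\|^2+\lambda\|b\|_\infty\big\}. \tag{2}$$

All of them have the same fit $Xb$, and hence the same norm $\hat t_\lambda=\|b\|_\infty$. Since the minimizer need not be unique, we use the loss

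$$L_n(\lambda)=\max_{b\in\mathcal M_\lambda}\frac1p\|b-\beta\|^2 .$$

The following definition makes comparable influence of the predictors precise.

**Definition 1.** Let $0<q\le1$. The model (1) is *$q$-flat* if $\beta_1,\dots,\beta_p$ are independent of each other and of $\epsilon$, and there are $m>0$ and $0\le\eta_n\to0$ such that, for all $j$,

$$|\beta_j|\le m+\eta_n,\qquad \mathbb P(\beta_j\ge m-\eta_n)\ge \frac q2,\qquad \mathbb P(\beta_j\le -m+\eta_n)\ge \frac q2 .$$

A deterministic sequence $\lambda_n>0$ is *$q$-consistent* if $L_n(\lambda_n)\to0$ in probability in every $q$-flat model and for every error law as above.

The laws of the coefficients may depend on $j$ and $n$. As in [2], one tuning sequence has to serve all sizes of the signal and of the noise.

Throughout, $\xi_1,\dots,\xi_p$ are i.i.d. variables that take each of the values $\pm1$ with probability $q/2$ and are $0$ otherwise. A *$\theta$-random set* contains each $j\in[p]$ independently with probability $\theta$.

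Let $b=\beta+h\in\mathcal M_\lambda$. Comparing $b$ with $\beta$ in (2) gives $\|Xh\|^2-2\langle P_X\epsilon,Xh\rangle+\lambda\hat t_\lambda\le\lambda\|\beta\|_\infty$. Therefore

$$\hat t_\lambda\le\|\beta\|_\infty+\frac{\|P_X\epsilon\|^2}{\lambda},\qquad \|Xh\|^2\le4\|P_X\epsilon\|^2+2\lambda\big(\|\beta\|_\infty-\hat t_\lambda\big), \tag{3}$$

where $\mathbb E\|P_X\epsilon\|^2\le\sigma^2p$.

## 3. Consistency threshold for MASO regularization

### 3.1. The threshold of a design

Let $N_n(x)$ be the proportion of eigenvalues of $G$ that are at most $x$.

**Assumption 1.** *There is $\omega\in[0,1]$ such that*

$$\lim_{M\to\infty}\liminf_{n\to\infty}N_n(M)=\lim_{M\to\infty}\limsup_{n\to\infty}N_n(M)=\omega .$$

By Helly's selection theorem, every sequence of designs has a subsequence with this property. Since $\limsup_nN_n(M)\le\omega$ for every $M$, a diagonal argument gives numbers $\gamma_n$ with

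$$\gamma_n\to\infty,\qquad \limsup_{n\to\infty}N_n(\gamma_n)\le\omega . \tag{4}$$

Fix an orthonormal eigenbasis of $G$. Let $W$ be spanned by the eigenvectors of the $\lceil\omega p\rceil$ smallest eigenvalues, and let $\Pi$ be the orthogonal projection onto $W^\perp$. Informally, $W$ consists of the directions in which information does not accumulate.

For an orthogonal projection $Q$ in $\mathbb R^p$ and a $\theta$-random set $F$, put

$$D_Q(\theta,x)=\frac1p\,\mathbb E\,\#\{\text{eigenvalues of }Q_{FF}\text{ that are at most }x\}.$$

By interlacing, adding an index to $F$ increases the count by $0$ or $1$. In particular, $D_Q$ is nondecreasing in $\theta$. The *threshold of the design* is

$$\theta^*=\sup\Big\{\theta\in[0,1]:\ \lim_{x\downarrow0}\limsup_{n\to\infty}D_\Pi(\theta,x)=0\Big\}. \tag{5}$$

### 3.2. Minimization over random boxes

The first lemma allows us to pair the lower and upper ends of a random box in any way we like. The identity behind it is classical in convex geometry, as the valuation property of the nearest point map, [15]. A related count of the orthants met by a convex set is due to Lawrence [9]. We prove the form that we need.

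**Lemma 1.** *Let $J\subset[p]$. Let $K\subset\mathbb R^p\times[0,\infty)$ be a closed convex set that contains a point $(h,s)$ with $h_J=0$. Let $f$ be a convex function on $\mathbb R^{p+1}$ whose sublevel sets in $K$ are compact. For independent random pairs $(l_j,u_j)\in[0,\infty)^2$, $j\in J$, let $z$ be the lexicographically smallest minimizer of $f$ over*

$$\{(h,s)\in K:\ -s-l_j\le h_j\le s+u_j\ \text{ for } j\in J\}.$$

*Then the law of $z$ depends on the pairs only through the marginal laws of the variables $l_j$ and $u_j$.*

*Proof.* Write $z\prec z'$ if $(f(z),z)$ precedes $(f(z'),z')$ lexicographically. Every nonempty closed $C\subset K$ has a least point $z(C)$. By convexity, if $z_0\prec z_1$, then every point of the segment $[z_0,z_1)$ precedes $z_1$.

Fix $j$ and all the other pairs, and let $C$ be the part of $K$ where the other constraints hold. Put $H^+=\{h_j\le s+u_j\}$ and $H^-=\{h_j\ge-s-l_j\}$. We claim the following identity of point masses:

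$$\delta_{z(C\cap H^+\cap H^-)}=\delta_{z(C\cap H^+)}+\delta_{z(C\cap H^-)}-\delta_{z(C)} . \tag{6}$$

The two half-spaces cover $C$, so by symmetry we may assume that $z_0=z(C)\in H^+$. Then $z(C\cap H^+)=z_0$, and it remains to show that $z_1=z(C\cap H^-)$ lies in $H^+$. If it does not, then $z_0\prec z_1$, and $[z_0,z_1)$ contains a point with $h_j=s+u_j$. This point lies in $C\cap H^-$ and precedes $z_1$, which is impossible. So (6) holds.

Each term on the right of (6) involves at most one of $l_j$ and $u_j$. Taking expectations, we see that the law of $z$ is unchanged when the $j$th pair is replaced by another pair with the same marginals. We replace the pairs one at a time. □

The second lemma shows that a proportion $q$ of one-sided constraints acts like the removal of a proportion $q/2$ of the columns. Its proof borrows the idea of sprinkling from percolation theory, and uses symmetrization and contraction as in the small-ball method of [12].

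**Lemma 2.** *Let $Q$ be an orthogonal projection in $\mathbb R^p$, let $0<\eta\le a$, and put*

$$\mathcal H=\{h:\ \|h\|_\infty\le a,\ \ \|Qh\|\le\eta\sqrt p,\ \ \xi_jh_j\le\eta\ \text{ for all } j\}.$$

*If $1-q/2<\theta\le1$ and $0<x\le1$, then*

$$\mathbb E\max_{h\in\mathcal H}\frac{\|h\|_1}{p}\le\frac{7\eta/\sqrt x+2a\sqrt{D_Q(\theta,x)}}{\theta-1+q/2}.$$

*Proof.* Define $\rho\in(0,1]$ by $\rho q/2=\theta-1+q/2$. Let $U$ be a $\rho$-random set and $\zeta$ a vector of independent fair signs, with $\xi,U,\zeta$ independent. Let $\mathcal H_U\supset\mathcal H$ be obtained by dropping the constraints $\xi_jh_j\le\eta$ for $j\in U$. Let $h^*=h^*(\xi)$ maximize $\|h\|_1$ on $\mathcal H$. Then

$$\frac q2\sum_{j\in U}|h_j^*|\le\eta p+\sup_{h\in\mathcal H_U}\sum_{j\in U}\Big(\frac q2|h_j|-(\xi_jh_j)_+\Big).$$

Given $U$ and $\xi_{U^c}$, the set $\mathcal H_U$ is fixed, and the terms of the last sum are independent and centered. By symmetrization, the expected supremum is at most $2\,\mathbb E\sup_{\mathcal H_U}\sum_{j\in U}\zeta_j(\xi_jh_j)_+$.

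The contraction inequality, [10, Section 4.2], states that $\mathbb E\sup_h\sum\zeta_j\psi_j(h_j)\le\mathbb E\sup_h\sum\zeta_jh_j$ for $1$-Lipschitz functions $\psi_j$ with $\psi_j(0)=0$. We apply it, and then add the coordinates outside $U$ by Jensen's inequality. Since $h^*$ is independent of $U$, we obtain

$$\frac{\rho q}{2}\,\mathbb E\|h^*\|_1\le\eta p+2\Gamma,\qquad \Gamma=\mathbb E\sup_{h\in\mathcal H_U}\langle\zeta,h\rangle . \tag{7}$$

The set $\mathcal H_U$ is the intersection of $\{\|Qh\|\le\eta\sqrt p\}$ with a box $\prod_j[-l_j,u_j]$ whose sides are independent. Each of $l_j,u_j$ equals $\eta$ with probability $(1-\rho)q/2=1-\theta$, and equals $a$ otherwise. By Lemma 1, applied for fixed $\zeta$ with $s=0$, we may take $l_j=u_j$. Thus, with a $\theta$-random set $F$ independent of $\zeta$,

$$\Gamma=\mathbb E\sup\big\{\langle\zeta,h\rangle:\ \|h\|_\infty\le a,\ \|Qh\|\le\eta\sqrt p,\ |h_j|\le\eta\text{ for }j\notin F\big\}.$$

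For such $h$ we have $\|h_{F^c}\|\le\eta\sqrt p$, and hence $h_F^TQ_{FF}h_F\le4\eta^2p$. Let $P_0$ project onto the eigenvectors of $Q_{FF}$ with eigenvalues at most $x$. Then $\|h_F-P_0h_F\|\le2\eta\sqrt{p/x}$, so

$$\langle\zeta,h\rangle\le\eta p+\frac{2\eta p}{\sqrt x}+a\sqrt p\,\|P_0\zeta_F\| .$$

Finally, $\mathbb E\|P_0\zeta_F\|^2=pD_Q(\theta,x)$. Substitution in (7) completes the proof. □

Lemma 1 requires a box that contains the origin. For the error of MASO, this fails when the penalty pushes $\hat t_\lambda$ below the size of the large coefficients. The third lemma will remove that obstacle. Here $X$ and $\epsilon$ are fixed, and we display the dependence of $\hat t_\lambda$ on $\beta$.

**Lemma 3.** *Let $k\ge2$ and $0<\eta\le1/6$. Let $\beta^0,\dots,\beta^k\in\mathbb R^p$ and $\bar\beta=\frac1k\sum_{i=1}^k\beta^i$ satisfy*

$$\|\beta^i-\beta^0\|_\infty\le5k\eta\ \text{ for all } i,\qquad\|\bar\beta-\beta^0\|_\infty\le\eta .$$

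*If $\hat t_\lambda(\beta^i)\le1-3\eta$ for all $i=1,\dots,k$, then $\hat t_{9k\lambda}(\beta^0)<1-\eta$.*

*Proof.* The function $\Phi(\beta,t)=\min_{\|b\|_\infty\le t}\|\epsilon-X(b-\beta)\|^2$ is jointly convex and is nonincreasing in $t$. Translating $b$ shows that $\Phi(\beta',t+\|\beta'-\beta\|_\infty)\le\Phi(\beta,t)$. The convex function $t\mapsto\Phi(\beta,t)+\lambda t$ has the unique minimizer $\hat t_\lambda(\beta)$, and is nondecreasing to the right of it. Hence

$$\begin{aligned}\Phi(\beta^0,1-2\eta)&\le\Phi(\bar\beta,1-3\eta)\le\frac1k\sum_{i=1}^k\Phi(\beta^i,1-3\eta)\\&\le\frac1k\sum_{i=1}^k\Phi(\beta^i,1+5k\eta)+(5k+3)\lambda\eta\\&\le\Phi(\beta^0,1)+8k\lambda\eta<\Phi(\beta^0,1-\eta)+9k\lambda\eta .\end{aligned}$$

So $\Phi(\beta^0,t)+9k\lambda t$ is smaller at $1-2\eta$ than at $1-\eta$. By convexity, its minimizer is below $1-\eta$. □

### 3.3. Properties of the estimator

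We can now prove the main result.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $0<q\le1$.*

*(a) Let $1-q/2<\theta^*$, and let $\gamma_n$ satisfy (4). Then every positive sequence with*

$$\lambda_n/p\to\infty,\qquad\lambda_n=o(p\gamma_n) \tag{8}$$

*is $q$-consistent. An example is $\lambda_n=p\sqrt{\gamma_n}$. If $\operatorname{tr}G^+\to0$, the first condition in (8) can be omitted.*

*(b) If $1-q/2>\theta^*$ and $p\to\infty$, then no sequence $\lambda_n$ is $q$-consistent. This remains true if only Gaussian errors are admitted.*

*Proof of (a).* Consider a $q$-flat model. For large $n$, additional randomization allows us to construct $\xi$ so that

$$\xi_j\ne0\ \Longrightarrow\ \xi_j\beta_j\ge m-\eta_n . \tag{9}$$

Write $\hat t=\hat t_{\lambda_n}$. If $\lambda_n/p\to\infty$, then (3) gives $\hat t\le m+o_P(1)$. The same holds if $\operatorname{tr}G^+\to0$. Indeed, $\beta+X^+\epsilon$ minimizes the residual sum of squares, so $\hat t\le\|\beta+X^+\epsilon\|_\infty$, while $\mathbb E\|X^+\epsilon\|^2=\sigma^2\operatorname{tr}G^+$.

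Let $Q$ project onto the eigenvectors of $G$ with eigenvalues above $\gamma_n$. By (3) and (8), uniformly over $\beta+h\in\mathcal M_{\lambda_n}$,

$$\|Qh\|^2\le\|Xh\|^2/\gamma_n=O_P\big((p+\lambda_n)/\gamma_n\big)=o_P(p).$$

Also $\|h\|_\infty\le\hat t+m+\eta_n$, and (9) gives $\xi_jh_j\le\hat t-m+\eta_n$ whenever $\xi_j\neq0$. Fix $\eta\in(0,m)$. With probability tending to one, all these vectors $h$ belong to the set $\mathcal H$ of Lemma 2 with $a=3m$. On that event,

$$L_n(\lambda_n)\le3m\max_{h\in\mathcal H}\|h\|_1/p .$$

We have $\Pi\preceq Q+Q'$, where $Q'$ is a projection of rank at most $p(N_n(\gamma_n)-\omega)_+=o(p)$. The min–max principle gives $D_Q(\theta,x)\le D_\Pi(\theta,x)+o(1)$. Choose $\theta\in(1-q/2,\theta^*)$. By Lemma 2 and Markov's inequality, for every $\delta>0$ and $x\in(0,1]$,

$$\limsup_n\mathbb P\big(L_n(\lambda_n)>\delta\big)\le\frac{3m}{\delta(\theta-1+q/2)}\Big(\frac{7\eta}{\sqrt x}+6m\limsup_n\sqrt{D_\Pi(\theta,x)}\Big).$$

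We let $\eta\downarrow0$ and then $x\downarrow0$. By (5), the right side tends to zero. □

*Proof of (b).* Put $\theta=1-q/2$. By (5), there is $c\in(0,1/8)$ such that, for every $x>0$, we have $D_\Pi(\theta,x)\ge8c$ for infinitely many $n$. Fix an integer $k\ge2/c$, and $M\ge1$ with $\liminf_nN_n(M)>\omega-c$.

Let $\epsilon$ be standard Gaussian. Suppose that $\lambda_n$ is $q$-consistent for Gaussian errors. We derive a contradiction in four steps.

*Step 1. A model in which $\hat t$ is not too small.* Dividing $\beta$, $\epsilon$ and $\lambda$ by $9k$ divides all minimizers in (2) by $9k$. Hence $L_n(9k\lambda_n)\to0$ in probability in the model $\beta^0=\xi$. Since

$$\|b-\xi\|^2\ge(1-\|b\|_\infty)_+^2\,\#\{j:\xi_j\ne0\},$$

we get $\mathbb P(\hat t_{9k\lambda_n}(\xi)<1-\eta)\to0$ for every fixed $\eta>0$. We can therefore choose a subsequence, and numbers $\eta=\eta(n)\to0$ in $(0,1/6]$, such that along it

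$$\mathbb P\big(\hat t_{9k\lambda_n}(\xi)<1-\eta\big)\to0,\qquad D_\Pi(\theta,\eta^2/2)\ge8c . \tag{10}$$

From now on, $n$ is large and belongs to this subsequence.

Let $\Lambda_j$ be uniform on $\{1,\dots,k\}$ and let $w_j'$ be uniform on $[-1,1]$, all independent of each other and of $\xi,\epsilon$. For $i=1,\dots,k$, put

$$\beta_j^i=\xi_j\big(1-4\eta+4k\eta\,\mathbf 1\{\Lambda_j=i\}+\eta w'_j\big).$$

The average of these vectors has coordinates $\xi_j(1+\eta w_j')$, so they satisfy both norm conditions of Lemma 3. They also have a common law. Put $\beta=\beta^1$ and $t_0=1-3\eta$. Lemma 3, (10) and a union bound give

$$\mathbb P\big(\hat t_{\lambda_n}(\beta)>t_0\big)\ge1/k-o(1). \tag{11}$$

The vector $\beta$ defines a $q$-flat model with $m=1$, if we take $\beta=\xi$ outside the subsequence.

Let $(h,s)$ be the lexicographically smallest solution of

$$\min\ \|\epsilon-Xh\|^2+\lambda_ns\quad\text{subject to}\quad s\ge0,\quad\|\beta+h\|_\infty\le t_0+s . \tag{12}$$

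On the event in (11) we have $\beta+h\in\mathcal M_{\lambda_n}$. It is thus enough to find a fixed $\delta>0$ such that

$$\mathbb P\big(\|h\|\le\delta\sqrt p\big)\to0 . \tag{13}$$

Indeed, (11) and (13) give $\mathbb P(L_n(\lambda_n)>\delta^2)\ge1/k-o(1)$, contrary to consistency.

*Step 2. A new pairing of the ends.* Let $R=\{j:\Lambda_j=1\}$, and condition on $\epsilon$, $R$ and $\beta_R$. For $j\notin R$, the constraint in (12) reads

$$-s-l_j\le h_j\le s+u_j,\qquad l_j=t_0+\beta_j,\quad u_j=t_0-\beta_j .$$

These pairs are independent. Both $l_j$ and $u_j$ have the law $(1-\theta)\,\mathrm{Unif}[0,2\eta]+\theta\nu$, where $\nu$ is a probability measure on $[1/2,2]$.

We apply Lemma 1 with $J=R^c$. The set $K$ is given by $s\ge0$, the constraints for $j\in R$, and the redundant constraints $|h_j|\le s+2$ for $j\notin R$. The law of $h$ is then unchanged if the pairs are generated as follows. Draw an independent $\theta$-random set $F\subset[p]$, and put $A=F^c\setminus R$.

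- For $j\in F\setminus R$, let $l_j=u_j$ have the law $\nu$.
- For $j\in A$, let $l_j=\eta(1+w_j)$ and $u_j=\eta(1-w_j)$, with $w_j$ uniform on $[-1,1]$.

All these draws are independent. We prove (13) for the new problem.

*Step 3. A subspace of poorly determined directions.* The number of eigenvalues of $\Pi_{FF}$ that are at most $\eta^2/2$ has mean at least $8cp$, by (10). Its variance is at most $p$, by interlacing and the Efron–Stein inequality. Also $\mathbb E|R|\le cp/2$. So, with probability tending to one, there are at least $7cp$ such eigenvalues and $|R|\le cp$. We condition on such $F$ and $R$, on $\beta_R$, and on $u_{F\setminus R}$. Only $\epsilon$ and $w_A$ remain random.

There is a subspace of dimension at least $7cp$ of vectors $z$ that are supported on $F$ and satisfy $\|\Pi z\|^2\le\eta^2\|z\|^2/2$. For them, $v=z-\Pi z\in W$ satisfies

$$\|v\|^2\ge\|z\|^2/2,\qquad\|v_{F^c}\|\le\|\Pi z\|\le\eta\|v\|.$$

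In particular, the map $z\mapsto v$ is injective. At most $cp$ of the eigenvectors spanning $W$ have eigenvalues above $M$. We require $v$ to be orthogonal to these and to vanish on $R$. This leaves a subspace $V$ with $\dim V\ge5cp$ and

$$v_R=0,\qquad\|Xv\|^2\le M\|v\|^2,\qquad\|v_A\|\le\eta\|v\|\qquad(v\in V). \tag{14}$$

*Step 4. A bound for each pattern of active constraints.* Put $e_j=1$, $-1$ or $0$ according as $h_j$ is at the upper end, at the lower end or in the interior of its interval. Let $I=\{j:e_j=0\}$, $T=I^c$ and $A'=T\cap A$.

The matrix $X_I$ has independent columns. Otherwise we could move $h_I$ slightly along a null vector and obtain a lexicographically smaller solution. Moreover, $|h_j|\ge1/2$ on $T\cap(F\setminus R)$. So if $4\delta^2\le c$ and $\|h\|\le\delta\sqrt p$, then $|T\cap(F\setminus R)|\le cp$. We fix a pattern $e$ with these two properties. There are at most $3^p$ of them.

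On the event that $e$ occurs, $h_j=se_j+a_j-\eta w_j\mathbf 1\{j\in A\}$ for $j\in T$, with non-random $a_j$. The normal equations for the coordinates in $I$ give

$$h_I=\Psi(\epsilon,w_{A'})-sX_I^+X_Te_T-X_I^+X_Ta_T,\qquad\Psi(g,w)=X_I^+(g+\eta X_{A'}w). \tag{15}$$

The vectors $v\in V$ that vanish on $T\cap(F\setminus R)$ form a subspace of dimension at least $4cp$. They are supported on $I\cup A'$, so

$$\Psi(Xv,-v_{A'}/\eta)=v_I .$$

By (14), the argument of $\Psi$ has squared norm at most $2M\|v\|^2$, while $\|v_I\|^2\ge\|v\|^2/2$. Thus $\Psi$ has at least $4cp$ singular values that are not smaller than $1/(2\sqrt M)$.

Let $P'$ project onto the orthogonal complement of the vector $X_I^+X_Te_T$. Applying $P'$ removes $s$ from (15). The map $P'\Psi$ still has at least $d=\lceil cp\rceil$ singular values not smaller than $1/(2\sqrt M)$. Consequently, if $e$ occurs and $\|h\|\le\delta\sqrt p$, a fixed $d$-dimensional orthogonal projection of $(\epsilon,w_{A'})$ lies in a fixed ball of radius $r=2\delta\sqrt{Mp}$.

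The density of $(\epsilon,w_{A'})$ is at most $3^p$ times the standard Gaussian density. A ball of radius $r$ in $\mathbb R^d$ has standard Gaussian measure at most $(2\pi)^{-d/2}$ times its volume, and hence at most $(3r^2/d)^{d/2}$. If $12M\delta^2<c$, summing over the patterns bounds the conditional probability of $\|h\|\le\delta\sqrt p$ by

$$9^p\big(12M\delta^2/c\big)^{cp/2}.$$

This is at most $2^{-p}$ for a sufficiently small $\delta$ that depends only on $c$ and $M$. Hence (13) holds. □

Part (a) contains the consistency assertion of [2, Theorem 1] for positive $\lambda_n$. Let $p$ be fixed, and suppose only that the least eigenvalue $\mu_n$ of $G$ tends to infinity. Then $\omega=0$, $\Pi$ is the identity, $\theta^*=1$ and $\operatorname{tr}G^+\to0$. With $\gamma_n=\mu_n/2$, every positive $\lambda_n=o(\mu_n)$ is $q$-consistent.

To pass to a fixed vector $\beta$, take $m>\|\beta\|_\infty$. Let the $j$th coefficient equal $\beta_j,m,-m$ with probabilities $\frac12,\frac14,\frac14$. This model is $\frac12$-flat and gives $\beta$ the fixed probability $2^{-p}$, so MASO is consistent at $\beta$.

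For normalized designs there is also a necessary upper bound on the tuning parameter.

**Proposition 1.** *If $p\to\infty$ and $\operatorname{tr}G=O(np)$, then every $q$-consistent sequence satisfies $\lambda_n=o(np)$.*

*Proof.* Take $\beta=\xi$, standard Gaussian errors and $\kappa\in(0,1)$. Comparison with $(1-\kappa)\xi$ in (2) gives

$$\lambda_n(\hat t_{\lambda_n}-1+\kappa)\le\|P_X\epsilon+\kappa X\xi\|^2\le2\|P_X\epsilon\|^2+2\kappa^2\|X\xi\|^2 .$$

With probability at least $1/2$, the right side is at most $4p+4\kappa^2\operatorname{tr}G$. As in Step 1 above, consistency gives $\hat t_{\lambda_n}\ge1-\kappa/2$ with probability tending to one. Hence $\lambda_n\le8p/\kappa+8\kappa\operatorname{tr}G$ for large $n$. We divide by $np$, let $n\to\infty$, and then let $\kappa\downarrow0$. □

We turn to the rate. For fixed $p$, the rate $n^{-1/2}$ is obtained with $\lambda_n$ of order $\sqrt n$, [2], [6]. In growing dimension, a quantitative form of the spectral condition gives the same rate per coordinate with $\lambda_n$ of order $p\sqrt n$.

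**Theorem 2.** *Let $p\to\infty$, and let $Q$ project onto the eigenvectors of $G$ with eigenvalues at least $c_0n$, where $c_0>0$ is fixed. Suppose that $D_Q(\theta,x)=O(1/n)$ for some fixed $\theta\in(1-q/2,1]$ and $x\in(0,1)$. If $\lambda_n/p\to\infty$, then in every $q$-flat model with $\eta_n=O(n^{-1/2})$,*

$$\max_{b\in\mathcal M_{\lambda_n}}\frac1p\|b-\beta\|_1=O_P\Big(\frac1{\sqrt n}+\frac p{\lambda_n}+\frac{\lambda_n}{np}\Big).$$

*In particular, the left side is $O_P(n^{-1/2})$ for $\lambda_n=p\sqrt n$.*

*Proof.* Construct $\xi$ as in (9), and apply Lemma 2 with $a=3m$ and $\eta=n^{-1/2}$. It gives $Y=\max_{h\in\mathcal H}\|h\|_1/(p\eta)=O_P(1)$.

By (3), with probability tending to one, every $\beta+h\in\mathcal M_{\lambda_n}$ has $\|h\|_\infty\le3m$. Also, with probability tending to one, at least $qp/2$ of the $\xi_j$ are nonzero. We work on these events and put

$$r=\|h\|_1/p,\qquad\tau=\max\Big\{\eta,\ \max_j\xi_jh_j,\ \|Qh\|/\sqrt p\Big\}.$$

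Then $(\eta/\tau)h\in\mathcal H$, so $r\le Y\tau$.

By (3) and (9), $\max_j\xi_jh_j\le2\eta_n+\|P_X\epsilon\|^2/\lambda_n$. If $\xi_j\ne0$, then $|h_j|\ge m-\eta_n-\hat t_{\lambda_n}$. Averaging over these $j$ gives $\|\beta\|_\infty-\hat t_{\lambda_n}\le2\eta_n+2r/q$. So, by (3),

$$\frac{\|Qh\|^2}{p}\le\frac{4\|P_X\epsilon\|^2+4\lambda_n(\eta_n+r/q)}{c_0np}.$$

With $r'=r+n^{-1/2}$, these bounds yield

$$r'\le Y'\Big(\frac1{\sqrt n}+\frac p{\lambda_n}+\sqrt{\frac{\lambda_nr'}{np}}\Big),$$

where $Y'=O_P(1)$ does not depend on the minimizer. Hence $r'\le2Y'(n^{-1/2}+p/\lambda_n)+Y'^2\lambda_n/(np)$. □

## 4. Examples

In this section $n/p\to\alpha\in(0,\infty)$. Under Assumption 1, we have $\omega\ge(1-\alpha)_+$ and $\operatorname{rank}\Pi\le(1-\omega)p$. Thus $D_\Pi(\theta,x)\ge\theta-(1-\omega)$, and

$$\theta^*\le\min(1,\alpha). \tag{16}$$

In the first two examples, equality holds in (16), $\operatorname{tr}G=O(np)$, and every $\gamma_n\to\infty$ with $\gamma_n=o(n)$ satisfies (4). For them, Theorem 1 and Proposition 1 give the following.

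- If $\alpha>1-q/2$, a sequence with $\lambda_n/p\to\infty$ is $q$-consistent if and only if $\lambda_n=o(np)$.
- If $\alpha<1-q/2$, no sequence is $q$-consistent.

**Example 1.** *Let $X=ZB$, where $Z$ is the $n\times p$ corner of an infinite array of i.i.d. variables with mean $0$ and variance $1$. Let $B$ be a non-stochastic $p\times p$ matrix with singular values in a fixed interval $[1/C,C]$. Then, for almost every array, Assumption 1 holds and $\theta^*=\min(1,\alpha)$.*

Here the predictors may be correlated, and need only two moments. We use the following case of Silverstein's theorem [17]. Let $O$ be a $p\times r$ matrix with orthonormal columns, independent of $Z$, where $r/p\to\theta\in(0,1]$ almost surely. Then the spectral distribution of $O^TZ^TZO/n$ converges almost surely to the Marchenko–Pastur law with ratio $\theta/\alpha$. This law has compact support and mass $(1-\alpha/\theta)_+$ at zero.

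First take $O=I_p$. The ordered eigenvalues of $G$ and $Z^TZ$ differ by factors of at most $C^2$. This gives Assumption 1 with $\omega=(1-\alpha)_+$, and the assertion on $\gamma_n$. The bound on the trace follows from the strong law of large numbers.

For a constant $C_1$, only $o(p)$ eigenvalues of $G$ exceed $C_1n$. Also, only $o(p)$ of the eigenvalues belonging to $W$ are nonzero. Therefore $G\preceq C_1n\Pi+G'$ with $\operatorname{rank}G'=o(p)$.

Now let $0<\theta<\min(1,\alpha)$, let $F$ be $\theta$-random, and let the columns of $O$ be an orthonormal basis of the range of $B_F$. By the min–max principle,

$$\#\{\text{eigenvalues of }\Pi_{FF}\le x\}\le\#\{\text{eigenvalues of }O^TZ^TZO/n\le C^2C_1x\}+o(p).$$

The limiting law on the right has no atom at zero. Fubini's theorem and bounded convergence, applied for rational $\theta$, give $\theta^*\ge\min(1,\alpha)$ almost surely.

Theorem 2 also applies if $B=I_p$, the entries are subgaussian and $1-q/2<\alpha<1$. By [14], an $N\times r$ matrix of such entries, with $r/N$ bounded away from $1$ from above, has all its singular values between two positive multiples of $\sqrt N$, except with probability exponentially small in $N$. Applied to $Z^T$, this gives $Q\succeq G/(C_1n)$ for suitable $c_0,C_1$, almost surely for large $n$. Applied to $Z_F$ with $\theta\in(1-q/2,\alpha)$, it shows that $G_{FF}$ has an eigenvalue at most $C_1xn$ with exponentially small probability, when $x$ is small. Markov's inequality and the Borel–Cantelli lemma then give $D_Q(\theta,x)=O(1/n)$ almost surely.

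**Example 2.** *Let $\alpha<1$, and let $X$ be a non-stochastic tight frame with*

$$XX^T=pI_n,\qquad\max_{i,j}\big|G_{ij}/p-\alpha\mathbf 1\{i=j\}\big|=O(p^{-1/2}).$$

*Then Assumption 1 holds and $\theta^*=\alpha$.*

The eigenvalues of $G$ are $0$ and $p$. So $\omega=1-\alpha$, and $\Pi$ differs from $G/p$ by a matrix of rank $o(p)$. Let $P_F$ be the coordinate projection onto a $\theta$-random set, with $0<\theta<\alpha$. By Kunisky's theorem [8, Theorem 1.9], the spectral distribution of $P_F(G/p)P_F$ converges in probability to the MANOVA law with parameters $\theta,\alpha$. Its mass at zero is $1-\min(\theta,\alpha)=1-\theta$. The coordinates outside $F$ account for all of this mass, so $\theta$ satisfies the condition in (5).

**Example 3.** *Let $\alpha<1$ and $X=\sqrt p\,[\,I_n\ \ 0\,]+X'$, where $X'$ has operator norm at most $1$. Then Assumption 1 holds and $\theta^*=0$.*

The matrix $X$ has $n$ singular values of size at least $\sqrt p-1$. So $\omega=1-\alpha$, and $\Pi$ agrees with the projection onto the row space up to rank $o(p)$. Every $z$ supported on the last $p-n$ coordinates has $\|Xz\|\le\|z\|$. Its projection onto the row space therefore has norm at most $\|z\|/(\sqrt p-1)$. Hence $\liminf_nD_\Pi(\theta,x)\ge\theta(1-\alpha)$ for all $x>0$.

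For $X'=0$, this design has the same singular values as the one in Example 2. For generic $X'$, its columns are in general position, so the noiseless threshold of [3], [11] holds for it. Thus neither the singular values nor noiseless recovery determine whether MASO is consistent.

## 5. Conclusions

We extended the consistency theorem for MASO to designs of arbitrary dimension and rank. Under Assumption 1, and in growing dimension, consistency over $q$-flat models with deterministic tuning has a sharp threshold at $q=2(1-\theta^*)$. For the designs of Examples 1 and 2, consistency is possible with almost twice as many predictors as observations when $q$ is close to $1$. For these designs, above the threshold and for $\lambda_n/p\to\infty$, the condition $\lambda_n=o(n)$ is replaced by the necessary and sufficient condition $\lambda_n=o(np)$.

We have not settled the case $1-q/2=\theta^*$, nor whether Theorem 1(b) extends to tuning parameters chosen from the data.

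## References

[1] T. M. Cover, *Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition*, IEEE Trans. Electron. Comput. 14 (1965), 326–334.

[2] M. Dimovski, I. Stojkovska, *Regularized least-square optimization method for variable selection in regression models*, Mat. Bilten 41 (2017), No. 1, 80–100.

[3] D. L. Donoho, J. Tanner, *Counting the faces of randomly-projected hypercubes and orthants, with applications*, Discrete Comput. Geom. 43 (2010), 522–541.

[4] R. Dudeja, S. Sen, Y. M. Lu, *Spectral universality of regularized linear regression with nearly deterministic sensing matrices*, arXiv:2208.02753.

[5] P. Graczyk, U. Schneider, T. Skalski, P. Tardivel, *A unified framework for pattern recovery in penalized and thresholded estimation and its geometry*, arXiv:2307.10158.

[6] I. Hejný, J. Wallin, M. Bogdan, M. Kos, *Unveiling low-dimensional patterns induced by convex non-differentiable regularizers*, arXiv:2405.07677.

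[7] K. Knight, W. Fu, *Asymptotics for lasso-type estimators*, Ann. Statist. 28 (2000), 1356–1378.

[8] D. Kunisky, *Generic MANOVA limit theorems for products of projections*, arXiv:2301.09543.

[9] J. Lawrence, *Lopsided sets and orthant-intersection by convex sets*, Pacific J. Math. 104 (1983), 155–173.

[10] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer (1991).

[11] O. L. Mangasarian, B. Recht, *Probability of unique integer solution to a system of linear equations*, European J. Oper. Res. 214 (2011), 27–30.

[12] S. Mendelson, *Learning without concentration*, J. ACM 62 (2015), Article 21.

[13] S. Oymak, J. A. Tropp, *Universality laws for randomized dimension reduction, with applications*, Inf. Inference 7 (2018), 337–446.

[14] M. Rudelson, R. Vershynin, *Smallest singular value of a random rectangular matrix*, Comm. Pure Appl. Math. 62 (2009), 1707–1739.

[15] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edition, Cambridge University Press (2014).

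[16] U. Schneider, P. Tardivel, *The geometry of uniqueness, sparsity and clustering in penalized estimation*, arXiv:2004.09106.

[17] J. W. Silverstein, *Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices*, J. Multivariate Anal. 55 (1995), 331–339.

[18] C. Thrampoulidis, E. Abbasi, B. Hassibi, *Precise error analysis of regularized M-estimators in high dimensions*, IEEE Trans. Inform. Theory 64 (2018), 5592–5628.

[19] S. Vaiter, M. Golbabaee, J. Fadili, G. Peyré, *Model selection with low complexity priors*, arXiv:1307.2342.

[20] J. G. Wendel, *A problem in geometric probability*, Math. Scand. 11 (1962), 109–111.
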